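\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\floatname{algorithm}{Mechanism}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Query Complexity of Bayesian Auctions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller has $m$ items for $n$ players whose values lie in $[1,H]$, and learns about the prior only through value and quantile queries. Chen, Li, Li and Lu proved that $\Theta(mn\log H)$ non-adaptive queries are necessary and sufficient for a constant fraction of the optimal revenue in single-item, unit-demand and additive auctions. We give a short proof whose only outside tools are Myerson's single-item theory, Brouwer's fixed-point theorem and the one-sided Chebyshev inequality. The lower bound is a telescoping sum on one random instance. Both multi-item upper bounds follow from two elementary lemmas.

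The proof also gives more. The lower bound holds for adaptive queries, the approximation ratios $24$ and $8$ become $4.5$ and $7.75$, and the additive bound for unbounded distributions improves by a factor of $m$.

\medskip\noindent
{\bf Keywords:} revenue maximization, query complexity, value queries, quantile queries, balanced prices
\end{abstract}

\section{Introduction}

In a Bayesian auction, the value $v_{ij}$ of player $i$ for item $j$ is drawn independently from a distribution $\cD_{ij}$. The seller wants a dominant-strategy incentive compatible (DSIC) mechanism whose revenue is comparable to $\OPT$, the best revenue of a Bayesian incentive compatible (BIC) mechanism. The classical solutions take the whole prior as input.

Chen, Li, Li and Lu \cite{CLLL} asked how much of this input is needed. Their seller may ask an oracle for the probability that $v_{ij}$ reaches a given price, or for the price that it reaches with a given probability. Their main theorem determines the number of such queries, up to a constant factor, when values lie in $[1,H]$. Its proof draws on much of the theory of multi-item auctions. Here we prove the theorem directly, without citing any result about multi-item auctions.

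\subsection{Main Results}

The main theorem of \cite{CLLL} consists of the lower bounds in their Theorems~1--2 and the upper bounds in their Theorems~3--5. Our Theorems~\ref{thm:lower}--\ref{thm:add} imply all of these bounds; see Table~\ref{tab}. With little extra work, Theorem~\ref{thm:tail} recovers their Theorems~6--8 on unbounded distributions.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
\multicolumn{2}{|c|}{} & Chen et al.\ \cite{CLLL} & This paper\\
\hline
Queries needed for & non-adaptive & $\Omega(mn\log H)$ & $\Omega(mn\log H)$\\
any constant ratio & adaptive & $\Omega\big(\frac{mn\log H}{\log(m\log H)}\big)$ & $\Omega(mn\log H)$\\
\hline
Ratio achieved with & single-item & $1+\epsilon$ & $1+\epsilon$\\
$O(mn\log_{1+\epsilon}H)$ & unit-demand & $24(1+\epsilon)$ & $4.5(1+\epsilon)$\\
value queries & additive & $8(1+\epsilon)$ & $7.75(1+\epsilon)$\\
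\hline
Quantile queries for these & single-item, unit-demand & $O(mn\ell)$ & $O(mn\ell)$\\
ratios under small tails & additive & $O(m^2n\ell)$ & $O(mn\ell)$\\
\hline
\end{tabular}
\caption{The old and new bounds. In the last two rows $\ell=\log_{1+\Theta(\epsilon)}(1/h(\delta))$, where $h$ is the tail function and $\delta=\Theta(\frac{\epsilon}{1+\epsilon})$.}
\label{tab}
\end{table}

As in \cite{CLLL}, the lower bound covers randomized mechanisms, both kinds of queries, and all succinct sub-additive valuations. The upper bounds use deterministic non-adaptive queries of a single kind. The gap for adaptive queries and the extra factor of $m$ were both left open in \cite{CLLL}.

We keep the query schemes of \cite{CLLL}, but our multi-item mechanisms are different from theirs. We do not revisit their separate results on regular distributions and on sampling.

\subsection{Discussions}

\subparagraph*{The Lower Bound.}
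Chen et al.\ hide a good price in one window of an equal-revenue distribution, and we borrow this idea. They hide it in a single pair $(i,j)$, which must then outweigh all the others. Three reductions, using lemmas of \cite{RW,HN}, isolate that pair. We hide an independent good price in \emph{every} pair and make high values rare. The revenue then splits into $mn$ single-item sums, and no reduction is needed.

\subparagraph*{The Upper Bounds.}
The queries reveal the law of a rounded value $u$ with $v/(1+\epsilon)\le u\le v$. This does not settle the matter, because optimal multi-item revenue is not monotone in the values. For unit-demand players, \cite{CLLL} passes to the COPIES setting and uses the matroid prophet inequality \cite{KW} and the duality bound of \cite{CDW}. For additive players, it reworks the duality argument with shifted thresholds and estimates five terms separately.

We replace both routes by two lemmas. Lemma~\ref{lem:cap} bounds revenue by a capped welfare, and its estimates survive when values go down. Lemma~\ref{lem:seq} bounds the revenue of a sequential sale from below, and its estimates survive when values go up. A fixed point makes the two bounds comparable. Rounding then needs no further analysis.

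\subparagraph*{Sources of the Ideas.}
Lemma~\ref{lem:cap} is a form of the core--tail argument \cite{LY,BILW}. It combines the marginal mechanism of Hart and Nisan \cite{HN} with the choice of a favorite item relative to thresholds \cite{Yao15,CDW,CZ}. A similar pairing of large values appears in \cite{LSX}. Lemma~\ref{lem:seq} is the balanced-price argument of \cite{KW,FGL}, with the seller's margin in the role of the buyers' utility. Thresholds of the form $\alpha_i+\beta_j$ come from Gravin and Wang \cite{GW}; see also \cite{CCFPW} for prices defined by a fixed point. Sequential posted prices are from \cite{CHMS}, and sequential entry fees from \cite{CM,CZ}. The variance estimate for the fee follows \cite{BILW,CDW,MS}.

\subsection{Other Related Works}

Approximate revenue monotonicity was proved in \cite{RW,Yao17}. Those theorems lose constant factors of their own, so they do not give the ratios of \cite{CLLL}. Huang \cite{Huang} recently gave a duality-free analysis with much better constants for one additive buyer and a known prior. Targeted samples \cite{HHSW} and pricing queries \cite{PSTW} are related models of access to the prior. We know of no proof of the main theorem of \cite{CLLL} other than its authors' own.

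\subsection{Future Directions}

We count only queries, and make no claim about the time needed to find our fixed points. It would be useful to compute them efficiently. It is also natural to ask how far the two lemmas extend toward general sub-additive valuations.

\section{Preliminaries}

\subsection{Bayesian Auctions}

The prior is $\cD=\times_{ij}\cD_{ij}$, and the type of player $i$ is $v_i=(v_{ij})_j$. A \emph{succinct sub-additive} valuation is a public rule that turns $v_i$ into a monotone sub-additive set function, with value $0$ on $\emptyset$ and $v_{ij}$ on $\{j\}$. Examples are the \emph{unit-demand} valuation $\max_{j\in S}v_{ij}$ and the \emph{additive} valuation $\sum_{j\in S}v_{ij}$. Every mechanism must be individually rational (IR) at the interim stage. We write $\Rev(\cM,\cD)$ for the expected revenue of $\cM$, and $\OPT(\cD)$ for its supremum over BIC mechanisms.

Given a mechanism, let $\pi_{ij}(v_i)$ be the probability that player $i$ receives item $j$ when reporting $v_i$, and let $p_i(v_i)$ be his expected payment. Each item is sold at most once, so
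\begin{equation}\label{eq:supply}
\sum_i\bE\,\pi_{ij}(v_i)\le 1\qquad\text{for every }j.
\end{equation}
For unit-demand players we may also assume $\sum_j\pi_{ij}(v_i)\le1$. Indeed, replacing a bundle by its best item according to the report preserves truthful utilities and makes no lie more attractive. Thus, in both the unit-demand and the additive case, type $v_i$ gets utility $\sum_j\pi_{ij}(v_i')v_{ij}-p_i(v_i')$ from reporting $v_i'$.

Write $x^+=\max\{x,0\}$. For a random variable $Z\ge0$, let
\[
r(Z)=\sup_{t\ge0}\,t\Pr[Z\ge t].
\]
If $Z\le Z'+a$ for a constant $a\ge0$, then $r(Z)\le r(Z')+a$. We use three standard single-item facts \cite{Myerson}; see \cite{MoSv} for distributions without densities.

\begin{itemize}
\item[(M1)] A truthful IR mechanism for one buyer with value $Z$ earns at most $r(Z)$. Consequently, if a mechanism with payments $g\ge0$ is truthful and IR on a set $T$ of values, then $\bE[g(Z)\one_{Z\in T}]\le r(Z)$. (Let the other types choose from the closure of its menu, or leave.)
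\item[(M2)] Myerson's optimal BIC auction is deterministic and DSIC. Player $i$ wins above a threshold $\tau_i(v_{-i})$, loses below it, and pays it when he wins. Conversely, every deterministic monotone allocation rule is DSIC with threshold payments.
\item[(M3)] A DSIC auction on finite sets of bids extends to real bids. One rounds the bids down, keeps the allocation rule, and charges Myerson's payments, which are at least the original ones. A bid below the whole set counts as its smallest element but receives nothing.
\end{itemize}

\subsection{Query Complexity}

A \emph{value query} $z$ to $\cD_{ij}$ returns $q_{ij}(z)=\Pr[v_{ij}\ge z]$. A \emph{quantile query} $q$ returns $V_{ij}(q)=\sup\{z:q_{ij}(z)\ge q\}$. If $\xi$ is uniform on $(0,1)$, then $V_{ij}(\xi)$ has law $\cD_{ij}$.

The seller first makes the queries and then runs an auction, which depends on the prior only through the answers. The queries are \emph{adaptive} if each may depend on earlier answers. When values lie in $[1,H]$, a DSIC auction must be truthful and IR for all types in $[1,H]^m$.

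\section{Lower Bounds}

Fix $c>1$ and a large $H$, and put
\[
K=c^2,\qquad L=\lfloor\tfrac14\log_cH\rfloor,\qquad W=H^{1/4},\qquad \lambda=\frac{W}{mn},\qquad z_t=K^t\sqrt H\quad(0\le t\le L).
\]
Let $F$ be the distribution on $\{1,z_0,\dots,z_L\}\subseteq[1,H]$ with $\Pr[v\ge z_t]=\lambda/z_t$. For $s\in\{1,\dots,L\}$, obtain $F_s$ by moving the atom at $z_{s-1}$ to $z_s$. Under $F_s$, the price $z_s$ earns $K\lambda$ and every other $z_t$ earns $\lambda$. Call a value \emph{high} if it exceeds $1$. This has probability $\eta=\lambda/z_0=1/(mnW)$.

A query has the same answer under $F_s$ as under $F$, unless it is a value in $(z_{s-1},z_s]$ or a quantile in $(\lambda/z_s,\lambda/z_{s-1}]$. In those cases we say that it \emph{tests} $s$. Each query tests at most one index.

The hard instance is $\cD_{ij}=F_{s_{ij}}$, where the indices $s_{ij}$ are independent and uniform. Fix a query mechanism and a pair $(i,j)$. Let $e_t$ be the type with value $z_t$ for item $j$ and value $1$ for every other item. Write $x_t=\pi_{ij}(e_t)$ and $s=s_{ij}$, and let $Q_{ij}$ be the number of queries to $\cD_{ij}$. We first show that with few queries the allocation cannot be made to jump at $z_s$.

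\begin{lemma}\label{lem:search}
$\bE[x_s-x_{s-1}]\le(1+4\,\bE Q_{ij})/L$.
\end{lemma}

\begin{proof}
Condition on the mechanism's coins and on all indices except $s$. Consider the reference run in which $\cD_{ij}$ is replaced by $F$. Suppose it tests $k$ distinct indices at $(i,j)$ and produces allocation probabilities $x_t^*$. The real run agrees with it until $s$ is tested.

If $s$ is the $l$-th index tested, then $Q_{ij}\ge l$. If $s$ is not tested, then $Q_{ij}\ge k$. Hence $\bE Q_{ij}\ge k/2$. Moreover, $x_s-x_{s-1}$ equals $x^*_s-x^*_{s-1}$ when $s$ is not tested, and exceeds it by at most $2$ otherwise. Its average over $s$ is therefore at most $(x_L^*-x_0^*+2k)/L\le(1+4\,\bE Q_{ij})/L$. Now remove the conditioning.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $c>1$ and $m\ge1$, and let $H$ be large enough in terms of $c$ and $m$. Fix any $n\ge1$ and any succinct sub-additive valuations. Suppose a randomized DSIC mechanism $\cM$ makes, in expectation on each prior, at most
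\[
Q=\frac{mn\log_cH}{32(c+1)}
\]
adaptive value and quantile queries. Then $\Rev(\cM,\cD)<\OPT(\cD)/c$ for some prior $\cD$ with values in $[1,H]$.
\end{theorem}

\begin{proof}
A seller who knows the indices can offer each player $i$ in turn any one item $j$ at price $z_{s_{ij}}$, stopping at the first sale. Counting only profiles with exactly one high value gives
\begin{equation}\label{eq:optlow}
\OPT(\cD)\ge mnK\lambda(1-\eta)^{mn-1}\ge c^2(W-1).
\end{equation}

Now consider $\cM$, starting with the types that have exactly one high value. Fix $(i,j)$, and put $y_t=p_i(e_t)$ and $x_{-1}=y_{-1}=0$. By monotonicity and sub-additivity, type $e_t$ values a set $S$ between $z_t\one_{j\in S}$ and $z_t\one_{j\in S}+m$. Truthfulness, or IR when $t=0$, therefore gives
\[
y_t-y_{t-1}\le z_t(x_t-x_{t-1})+m.
\]
Summing by parts and telescoping,
\[
\sum_t\Pr[v_{ij}=z_t]\,y_t=\sum_t\Pr[v_{ij}\ge z_t](y_t-y_{t-1})
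\le\lambda x_L+\lambda(K-1)(x_s-x_{s-1})+(L+1)m\eta.
\]
The types $e_0,\dots,e_L$ contribute $(1-\eta)^{m-1}$ times the left side to the revenue. Average over the indices, apply Lemma~\ref{lem:search}, and sum over $(i,j)$. The types with exactly one high value contribute at most
\[
W\Big(1+(K-1)\frac{1+4Q/(mn)}{L}\Big)+\frac{(L+1)m}{W}.
\]

For the remaining types, IR gives $p_i(v_i)\le\sum_j\pi_{ij}(v_i)+\sum_{j}v_{ij}\one_{v_{ij}>1}$. By \eqref{eq:supply}, the first sums contribute at most $m$ in total. A high $v_{ij}$ is counted here only if player $i$ has a second high value, which is an independent event of probability at most $m\eta$. Also $\bE[v_{ij}\one_{v_{ij}>1}]\le(L+1)K\lambda$. So the second sums contribute at most $mn\cdot m\eta\cdot(L+1)K\lambda\le(L+1)K$.

Finally, $4Q/(mn)\le\frac{L+1}{2(c+1)}$ and $K-1=(c-1)(c+1)$. As $H\to\infty$ we have $L\to\infty$ and $L=o(W)$. Hence, uniformly in $n$, the valuations and $\cM$,
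\[
\bE\,\Rev(\cM,\cD)\le\Big(\frac{c+1}{2}+o(1)\Big)W.
\]
For large $H$ this is less than $c(W-1)$. By \eqref{eq:optlow}, some choice of indices proves the theorem.
\end{proof}

Taking $m=1$ and $c=1+\epsilon$ with $\epsilon\le1$ gives the single-item bound $\Omega(n\epsilon^{-1}\log H)$.

\section{The Query Complexity for Bounded Distributions}\label{sec:bounded}

Throughout this section, values lie in $[1,H]$ and $\epsilon>0$ is arbitrary.

\subsection{The Value-Query Algorithm}

Query every $\cD_{ij}$ at all powers of $1+\epsilon$ in $(1,H]$. These are at most $mn\log_{1+\epsilon}H$ non-adaptive queries. The answers determine the law $\cD'_{ij}$ of $u_{ij}$, the value $v_{ij}$ rounded down to a power of $1+\epsilon$. Let $w=v/(1+\epsilon)$, and call its law $\cD^\circ$. Then
\begin{equation}\label{eq:sandwich}
w_{ij}\le u_{ij}\le v_{ij}\qquad\text{and}\qquad\OPT(\cD)=(1+\epsilon)\,\OPT(\cD^\circ),
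\end{equation}
where the equality is a change of units. In each setting we build a mechanism from the law of $u$, bound its revenue using $v\ge u$, and bound $\OPT(\cD^\circ)$ using $w\le u$.

\subsection{Single-Item Auctions and Unit-Demand Auctions}

For one item, let $\cM_S$ be Myerson's auction for $\cD'$, extended to real bids by (M3). The analysis is the usual quantile coupling \cite[Proposition~3.1]{DHP}.

\begin{theorem}\label{thm:single}
For single-item auctions, $\cM_S$ is DSIC, makes at most $n\log_{1+\epsilon}H$ value queries, and earns at least $\OPT(\cD)/(1+\epsilon)$.
\end{theorem}

\begin{proof}
By (M3), $\cM_S$ is DSIC and earns at least $\OPT(\cD')$. It remains to show $\OPT(\cD')\ge\OPT(\cD^\circ)$. Consider the following auction for $\cD'$. Given a bid $u_i$, draw $\xi_i$ uniformly from the interval of quantiles that $u_i$ occupies in $\cD'_i$, and let $w_i$ be the value of $\cD_i^\circ$ at quantile $\xi_i$. Then $w_i\le u_i$, higher bids give weakly higher $w_i$, and $w$ has law $\cD^\circ$.

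Allocate as Myerson's auction for $\cD^\circ$ does on $w$. This rule is monotone for each outcome of the coins, so we may charge threshold payments. Every winning bid is at least $\tau_i(w_{-i})$, and hence so is the winner's payment. The revenue is thus at least $\OPT(\cD^\circ)$.
\end{proof}

Our multi-item mechanisms are \emph{sequential}. The players are visited in a fixed order, and each receives his favorite option from a menu over the unsold items. He may leave for free, and he buys when indifferent. Such a mechanism is DSIC and IR, since no player influences his own menu.

Mechanism~\ref{mech:ud} handles unit-demand players. Its first step is possible by Brouwer's theorem: the right sides of \eqref{eq:fixud} define a continuous map from $[0,\bar u]^{n\times m}$ to itself, where $\bar u$ is the largest possible $u_{ij}$. The prices in its second step exist because each $u_{ij}$ has finite support.

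\begin{algorithm}[htbp]
\caption{$\cM_U$, for unit-demand players}\label{mech:ud}
\begin{algorithmic}[1]
\STATE Find a matrix $(r_{ij})$, with row sums $\alpha_i$ and column sums $\beta_j$, such that
\begin{equation}\label{eq:fixud}
r_{ij}=r\big((u_{ij}-\alpha_i-\beta_j)^+\big)\qquad\text{for all }i,j.
\end{equation}
\STATE Choose prices $P_{ij}\ge\alpha_i+\beta_j$ with $(P_{ij}-\alpha_i-\beta_j)\Pr[u_{ij}\ge P_{ij}]=r_{ij}$.
\STATE Let each player $i$ in turn buy at most one unsold item $j$, at price $P_{ij}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ud}
For unit-demand auctions, $\cM_U$ is DSIC, makes at most $mn\log_{1+\epsilon}H$ value queries, and earns at least $\frac{\OPT(\cD)}{4.5(1+\epsilon)}$.
\end{theorem}

We first prove the two lemmas that serve both this theorem and the additive one. The first concerns a single player.

\begin{lemma}\label{lem:cap}
Let $w_1,\dots,w_m\ge0$ be independent. Let $\pi(w)\in[0,1]^m$ and $p(w)$ be truthful and IR for the utility $\sum_j\pi_jw_j-p$. If $\theta_1,\dots,\theta_m\ge0$ and $R\ge\sum_jr((w_j-\theta_j)^+)$, then
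\[
\bE\Big[\Big(p(w)-\sum_j\pi_j(w)\min\{w_j,\theta_j+R\}\Big)^+\Big]\le\frac32R.
\]
\end{lemma}

\begin{proof}
Put $r_j=r((w_j-\theta_j)^+)$, $\gamma_j=\theta_j+R$, $Z_j=(w_j-\gamma_j)^+$, and
\[
g_j(w)=p(w)-\gamma_j\pi_j(w)-\sum_{k\ne j}\pi_k(w)w_k.
\]
If every $Z_j$ is $0$, the difference in the lemma is at most $0$ by IR. Otherwise, let $j$ maximize $Z_j$. The difference then equals $g_j+\sum_{k\ne j}\pi_kZ_k$, and $Z_k=\min\{Z_j,Z_k\}$. In both cases its positive part is at most
\[
\sum_jg_j^++\sum_{j<k}\min\{Z_j,Z_k\}.
\]

For the first sum, fix $j$ and $w_{-j}$. If $w'$ differs from $w$ only in coordinate $j$, then reporting $w'$ gives type $w$ the utility $(w_j-\gamma_j)\pi_j(w')-g_j(w')$. So $(\pi_j,g_j)$ is a truthful IR single-item mechanism for the value $w_j-\gamma_j$. Wherever $g_j>0$, this value is positive by IR and so equals $Z_j$. By (M1) and independence, $\bE g_j^+\le r(Z_j)\le r_j$. The first sum thus has expectation at most $R$.

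For the second sum, $\Pr[Z_j>t]\le r_j/(R+t)$ for $t>0$. By independence, its expectation is
\[
\int_0^\infty\sum_{j<k}\Pr[Z_j>t]\Pr[Z_k>t]\,dt\le\int_0^\infty\frac{R^2}{2(R+t)^2}\,dt=\frac R2.\qedhere
\]
\end{proof}

The second lemma concerns sequential mechanisms. Given numbers $\beta_j$, define a player's \emph{margin} as his payment minus the sum of $\beta_j$ over the items he buys.

\begin{lemma}\label{lem:seq}
Let $a_{ij}\ge0$ satisfy $\sum_ia_{ij}\le\beta_j$ for all $j$. Suppose that, for every set $S$ of unsold items, the expected margin of player $i$ is at least $\sum_{j\in S}a_{ij}-d_i$. Then the expected revenue is at least $\sum_{ij}a_{ij}-\sum_id_i$.
\end{lemma}

\begin{proof}
The set $S_i$ left for player $i$ is independent of $v_i$. So the expected revenue is at least
\[
\sum_j\bE\Big[\beta_j\one_{j\text{ is sold}}+\sum_ia_{ij}\one_{j\in S_i}\Big]-\sum_id_i.
\]
An item is either sold or belongs to every $S_i$. In both cases the bracket is at least $\sum_ia_{ij}$.
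\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ud}]
Let $R=\sum_{ij}r_{ij}=\sum_i\alpha_i=\sum_j\beta_j$.

Suppose player $i$ faces the set $S$, and let $y$ be the probability that he buys something. Buying $j$ gives margin $\alpha_i+(P_{ij}-\alpha_i-\beta_j)$, where the second term is non-negative. He buys $j$ whenever it is the only item of $S$ with $v_{ij}\ge P_{ij}$. By independence and $v\ge u$, this has probability at least $(1-y)\Pr[u_{ij}\ge P_{ij}]$. His expected margin is therefore at least
\[
y\alpha_i+(1-y)\sum_{j\in S}r_{ij}\ge\sum_{j\in S}r_{ij}.
\]
By Lemma~\ref{lem:seq}, $\cM_U$ earns at least $R$.

Now take any BIC mechanism for $\cD^\circ$. Since $w\le u$, we have $\sum_jr((w_{ij}-\alpha_i-\beta_j)^+)\le\alpha_i$. Apply Lemma~\ref{lem:cap} to player $i$ with thresholds $\alpha_i+\beta_j$ and bound $\alpha_i$. Using \eqref{eq:supply} and $\sum_j\pi_{ij}\le1$,
\begin{equation}\label{eq:ud}
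\sum_i\bE\,p_i(w_i)\le\sum_{ij}(2\alpha_i+\beta_j)\,\bE\,\pi_{ij}(w_i)+\frac32R\le2R+R+\frac32R.
\end{equation}
Thus $\OPT(\cD^\circ)\le4.5R$, and \eqref{eq:sandwich} completes the proof.
\end{proof}

\subsection{Additive Auctions}

An additive player can take many items, so his capped welfare may be much larger. We collect it with an entry fee. For a vector $\beta\ge0$, define
\[
X_{ij}=(u_{ij}-\beta_j)^+,\qquad r_{ij}=r(X_{ij}),\qquad R_i=\sum_jr_{ij},\qquad\mu_{ij}=\bE\min\{X_{ij},R_i\}.
\]
The numbers $r_{ij}$ and $\mu_{ij}$ lie in $[0,\bar u]$ and are continuous in $\beta$. Hence Brouwer's theorem, applied on $[0,2n\bar u]^m$, makes the first step of Mechanism~\ref{mech:add} possible.

\begin{algorithm}[htbp]
\caption{$\cM_A$, for additive players}\label{mech:add}
\begin{algorithmic}[1]
\STATE Find $\beta$ with $\beta_j=\sum_i(r_{ij}+\frac12\mu_{ij})$ for all $j$. Put $R=\sum_iR_i$, $\mu=\sum_{ij}\mu_{ij}$ and $B=\frac12\mu-\frac34R$.
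\STATE If $R\ge B$, choose $P_{ij}\ge\beta_j$ with $(P_{ij}-\beta_j)\Pr[u_{ij}\ge P_{ij}]=r_{ij}$. Let each player $i$ in turn buy any unsold items at the prices $P_{ij}$.
\STATE Otherwise, let each player $i$ in turn buy any items of the unsold set $S$ at the prices $\beta_j$, provided he first pays the entry fee $\big(\sum_{j\in S}\mu_{ij}-\frac32R_i\big)^+$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:add}
For additive auctions, $\cM_A$ is DSIC, makes at most $mn\log_{1+\epsilon}H$ value queries, and earns at least $\frac{\OPT(\cD)}{7.75(1+\epsilon)}$.
\end{theorem}

\begin{proof}
In Step~2, the expected margin of player $i$ is at least $\sum_{j\in S}r_{ij}$, because $v\ge u$. By Lemma~\ref{lem:seq}, this step earns at least $R$.

In Step~3, his gain from entering is $\sum_{j\in S}(v_{ij}-\beta_j)^+$. This is at least $C=\sum_{j\in S}\min\{X_{ij},R_i\}$, which has mean $\sum_{j\in S}\mu_{ij}$ and
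\[
\operatorname{Var}C\le\sum_j\bE\big[\min\{X_{ij},R_i\}^2\big]=\sum_j\int_0^{R_i}2t\Pr[X_{ij}>t]\,dt\le2R_i^2.
\]
The one-sided Chebyshev inequality states that $\Pr[C\le\bE C-a]\le\operatorname{Var}C/(\operatorname{Var}C+a^2)$ for $a>0$. With $a=\frac32R_i$, it shows that he enters with probability at least $\frac12$. (If $R_i=0$, the fee is $0$.) His margin on entering is the fee, so his expected margin is at least $\sum_{j\in S}\frac12\mu_{ij}-\frac34R_i$. By Lemma~\ref{lem:seq}, this step earns at least $B$. Thus $\cM_A$ earns at least $\max\{R,B\}$.

Now take any BIC mechanism for $\cD^\circ$. Since $w\le u$, Lemma~\ref{lem:cap} applies to player $i$ with thresholds $\beta_j$ and bound $R_i$. Also,
\[
\pi_{ij}\min\{w_{ij},\beta_j+R_i\}\le\pi_{ij}\beta_j+\min\{(w_{ij}-\beta_j)^+,R_i\},
\]
and the last term has mean at most $\mu_{ij}$. Using \eqref{eq:supply} and $\sum_j\beta_j=R+\frac12\mu$,
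\begin{equation}\label{eq:add}
\sum_i\bE\,p_i(w_i)\le\sum_j\beta_j+\mu+\frac32R=\frac{19}4R+3B\le7.75\max\{R,B\}.
\end{equation}
Again \eqref{eq:sandwich} completes the proof.
\end{proof}

This finishes the proof of the main theorem.

\section{The Query Complexity for Unbounded Distributions}

The same lemmas handle unbounded values once we change the queries.

\subsection{The Small-Tail Assumption}

We use only the weaker of the two assumptions in \cite{CLLL}, their Small-Tail Assumption~2. It concerns an optimal BIC mechanism with finite revenue and non-negative payments, which for one item is Myerson's auction. The seller knows a function $h:(0,1)\to(0,1)$ with the following property. For every $\delta\in(0,1)$, the profiles with $q_{ij}(v_{ij})\le h(\delta)$ for some $(i,j)$ contribute at most $\delta\,\OPT(\cD)$ to this mechanism's revenue. We need this only for the profiles with some $v_{ij}>V_{ij}(h(\delta))$, so the treatment of atoms does not matter.

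\subsection{The Quantile-Query Algorithm}

Given $\epsilon>0$, take any $0<\delta\le\frac{2\epsilon}{3(1+\epsilon)}$, and put $b=\sqrt{1+\epsilon/3}$ and $k=\lceil\log_b(1/h(\delta))\rceil$. Query every $\cD_{ij}$ at the quantiles $\min\{1,b^th(\delta)\}$ for $0\le t\le k$.

Write $v_{ij}=V_{ij}(\xi_{ij})$ with independent uniform $\xi_{ij}$. Let $u_{ij}$ be the answer to the smallest queried quantile that is at least $\xi_{ij}$. The seller knows the law $\cD'$ of $u$. With $\bar v_{ij}=\min\{v_{ij},V_{ij}(h(\delta))\}$, we have
\begin{equation}\label{eq:cover}
u_{ij}\le v_{ij}\qquad\text{and}\qquad\Pr[\bar v_{ij}\ge z]\le b\Pr[u_{ij}\ge z]\quad\text{for all }z.
\end{equation}
Indeed, if $z>V_{ij}(h(\delta))$, the left probability is $0$. Otherwise $q_{ij}(z)\ge h(\delta)$, so some queried quantile $q$ lies in $[q_{ij}(z)/b,\,q_{ij}(z)]$, and $u_{ij}\ge z$ whenever $\xi_{ij}\le q$.

\begin{theorem}\label{thm:tail}
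Under the small-tail assumption, these $mn(k+1)$ non-adaptive quantile queries suffice for a DSIC mechanism to earn at least $\frac{\OPT(\cD)}{\kappa(1+\epsilon)}$. Here $\kappa$ is $1$ for single-item auctions, $4.5$ for unit-demand auctions and $7.75$ for additive auctions.
\end{theorem}

\begin{proof}
Let $(\pi,p)$ describe the optimal mechanism, and put $\Pi=\sum_i\bE[p_i(v_i)\one_{v_i=\bar v_i}]$. By assumption, $\Pi\ge(1-\delta)\OPT(\cD)\ge\frac{b^2}{1+\epsilon}\OPT(\cD)$. It therefore suffices to earn $\Pi/(\kappa b^2)$.

\emph{Several items.} Build $\cM_U$ or $\cM_A$ from $\cD'$. Their revenue guarantees $R$ and $\max\{R,B\}$ still hold, since they used only $v\ge u$. Let $\theta_{ij}$ and $R_i$ be the thresholds and bounds used for Lemma~\ref{lem:cap} in Section~\ref{sec:bounded}. By \eqref{eq:cover}, $\sum_jr((\bar v_{ij}-\theta_{ij})^+)\le bR_i$. So the lemma applies to $\bar v_i$, which lies in the support of $v_i$, with bound $bR_i$. It bounds a positive part, so we may restrict to the event $v_i=\bar v_i$ and obtain
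\[
\Pi\le\sum_{ij}\bE\big[\pi_{ij}(v_i)\min\{\bar v_{ij},\theta_{ij}+bR_i\}\big]+\frac32bR.
\]
For unit-demand players this is at most $4.5\,bR$, as in \eqref{eq:ud}. For additive players, \eqref{eq:cover} gives
\[
\bE\min\{(\bar v_{ij}-\beta_j)^+,bR_i\}\le b\,\bE\min\{X_{ij},bR_i\}\le b^2\mu_{ij}.
\]
As in \eqref{eq:add}, it follows that $\Pi\le\sum_j\beta_j+b^2\mu+\frac32bR\le7.75\,b^2\max\{R,B\}$.

\emph{One item.} As in Theorem~\ref{thm:single}, turn bids $u\sim\cD'$ into quantiles $\xi$ and then into values $v\sim\cD$. Sell to the winner $i$ of Myerson's auction on $v$, but only if $u_i\ge\tau_i(v_{-i})$. This rule is monotone, and its threshold payment is at least $\tau_i(v_{-i})$.

Fix $v_{-i}$. The events ``$i$ wins on $v$'' and ``$u_i\ge\tau_i$'' are both initial intervals of $\xi_i$, so one contains the other. Each has probability at least $\frac1b\Pr[i\text{ wins on }v\text{ and }v_i=\bar v_i]$, the second by \eqref{eq:cover}. Hence $\OPT(\cD')\ge\Pi/b$.

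Finally, as in \cite{CLLL}, we use \cite[Theorem~2.1]{DHP}: a finitely supported product prior $\cD'$ has an optimal DSIC single-item auction that earns at least $\OPT(\cD')$ on every finitely supported product prior stochastically dominating $\cD'$. Extend that auction by (M3). Since $v\ge u$, the rounded bids dominate $\cD'$, and the revenue is at least $\Pi/b$.
\end{proof}

\end{document}
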